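# Personalisation from Polynomially Many Raters: Two Comparisons Each at Bounded Reward Scale, Nearly $d$ Without It

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward-feature model describes each user by a linear combination of $d$ shared features. We study how many comparisons each training rater must provide before such a model can be specialised to new users. We assume that comparisons are drawn from a known distribution common to all users, and that the features are to be found in a finite class $\Phi$.

Our main result concerns deterministic raters, who always choose the response with the larger reward. For any fixed $\delta>0$, in the worst case no learner can personalise to error $\varepsilon$ from $d^{1-\delta}$ comparisons per rater, $\mathrm{poly}(d,1/\varepsilon,\log|\Phi|)$ raters and $\mathrm{poly}(d,1/\varepsilon)$ adaptation examples. The proof constructs two sign matrices of low sign-rank that differ on an inverse-polynomial fraction of their entries but are superpolynomially close in spectral norm.

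The obstacle disappears when the scale of the rewards is bounded. For an arbitrary population, two comparisons per rater and polynomially many raters then suffice to compete with the best reward-feature model of that scale, using an adaptation step that is non-linear and not computationally efficient. At fixed scale and accuracy, and for large $\Phi$, our bound on the number of raters is optimal up to a logarithmic factor and an additive $O(d)$. A learner that must commit to polynomially many linear features, with rewards of polynomial scale, again needs nearly $d$ comparisons per rater.

## 1 Introduction

Reward models for reinforcement learning from human feedback are trained on comparisons made by many people, and these people often disagree. Barreto et al. [4] propose to learn shared *reward features* from the raters and then fit a few coefficients for each new user. They also ask how a labelling budget should be divided between the number $m$ of raters and the number $n$ of comparisons per rater. Their bound on the error in estimating a model's loss is smallest at $n=1$.

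Learning the features is a different problem from estimating a loss. As an illustration, suppose that half of the users like some unknown quality of a response and the other half dislike it. With one comparison per rater, every label is a fair coin. With two, the labels of a rater are correlated, and the correlation reveals which responses share the quality. It is natural to hope that a few comparisons per rater are always enough, with additional raters making up for the shortness of each session.

We show that the answer depends on whether the scale of the rewards is bounded. The table lists the session length needed in the worst case when the number of raters is polynomial and all users face the same known distribution of comparisons.

| Preferences | Adaptation | Comparisons per rater |
|---|---|---|
| Deterministic, exactly $d$ features | Any method using polynomially many examples | Nearly $d$ (Proposition 1) |
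| Arbitrary, with a benchmark of bounded scale | Non-linear, using polynomially many examples | Exactly $2$ (Propositions 3 and 4) |
| Bradley–Terry, bounded rewards | Linear, with polynomial dimension and scale | Nearly $d$ (Proposition 5) |

The first row is our main result. It holds even though the model is correct, the labels are noiseless and no rater chooses their own prompts. It rests on a statement about threshold functions (Proposition 2) that may be of independent interest.

## 2 Background

A *comparison* is a triple $k=(x,y,y')$ formed by a context and two responses. Comparisons are drawn from a known distribution $\mu$ on a finite set, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. A *population* is a distribution over a finite set of users. User $h$ answers $k$ with a label $z\in\{-1,1\}$ of mean $f_h(k)$, where $z=1$ means that $y$ is preferred.

A *session* of length $n$ is generated by drawing a user and $n$ independent comparisons, which the user labels independently. A learner receives $m$ independent sessions for *training*. It then receives a session of length $\hat n$ from a new user for *adaptation*, and is evaluated on a fresh comparison labelled by that user. Expected losses are taken over all of these draws.

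**Reward features.** Let $\Phi$ be a finite class of maps $\phi(x,y)\in\mathbb R^d$. The reward $w\cdot\phi$ affects comparisons through the difference
$$u(k)=w\cdot(\phi(x,y)-\phi(x,y')).$$
We write $V_\phi$ for the space of these differences as $w$ varies. A population is *deterministic with features $\phi$* if each user has a nowhere-zero $u_h\in V_\phi$ with $f_h=\operatorname{sign}u_h$. The synthetic raters of [4] follow a threshold rule of this kind.

**The Bradley–Terry loss.** We choose the unit of reward so that a difference $u$ predicts the mean label $\tanh u$. The logarithmic loss is then $\log(1+e^{-2zu})$, which is non-negative and 2-Lipschitz in $u$. Its mean for user $h$ is
$$L_h(u)=\mathbb E_\mu\log(2\cosh u)-\langle f_h,u\rangle. \tag{1}$$
The best loss at *scale* $b$ is
$$L_b(\phi)=\min\big\{\mathbb E_hL_h(u_h):u_h\in V_\phi,\ \mathbb E_h\|u_h\|^2\le b^2\big\},\qquad \mathrm{OPT}_b=\min_{\phi\in\Phi}L_b(\phi).$$
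This benchmark knows both the best features and the coefficients of every user.

A new user can be learned without any training if $\hat n$ may grow with $\log|\Phi|$. The purpose of training is to remove that dependence.

## 3 Deterministic raters

**Proposition 1.** *Fix $C\ge1$ and $\delta\in(0,1)$. For every sufficiently large $d$ and every $N\ge1$, there are a distribution $\mu$, a class $\Phi$ of at most $2^N$ feature maps of dimension $d$, and a family of deterministic populations with features in $\Phi$, for which the following holds. Every learner with*
$$n\le d^{1-\delta},\qquad m\le d^C,\qquad \hat n\le N/2$$
*predicts the wrong label with probability at least $d^{-\delta}$ on some population in the family.*

All proofs are in Appendix A. To interpret the result, consider a learner with $\hat n=\mathrm{poly}(d,1/\varepsilon)$ and $m=\mathrm{poly}(d,1/\varepsilon,\log|\Phi|)$. Taking $\varepsilon=d^{-\delta}/2$ and $N=2\hat n$ shows that it cannot reach error $\varepsilon$ from sessions of length $d^{1-\delta}$. No restriction is placed on its architecture or running time.

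The exponent of $d$ cannot be improved. Suppose $n=O((d/\varepsilon)\log(1/\varepsilon))$, and let $\phi$ have average best error above $\varepsilon$. At least an $\varepsilon/2$ fraction of users have best error above $\varepsilon/2$. By the VC bound, a session therefore fails to be linearly separable under $\phi$ with probability at least $\varepsilon/4$. Hence $O(\varepsilon^{-1}\log(|\Phi|/\varepsilon))$ raters eliminate all such maps with probability $1-\varepsilon$ (see also [2]).

**Disagreement that leaves almost no correlation.** Short sessions reveal how a rater's answer correlates with a few of their other answers. Proposition 1 follows from two threshold rules whose difference has almost no correlation with *any* fixed function of the user.

**Proposition 2.** *For every integer $D\ge1$ and every sufficiently large integer $g$, there are independent, finitely supported random variables $a$ and $\theta$, and vectors $w(a),\psi_+(\theta),\psi_-(\theta)\in\mathbb R^{g^3}$, such that $w\cdot\psi_\pm$ never vanishes and*
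$$F(a,\theta)=\tfrac12\big[\operatorname{sign}(w(a)\cdot\psi_+(\theta))-\operatorname{sign}(w(a)\cdot\psi_-(\theta))\big]$$
*satisfies $\mathbb P(F\ne0)\ge g^{-2}$ and, for every function $W$,*
$$\mathbb E_\theta\big(\mathbb E_aF(a,\theta)W(a)\big)^2\le g^{-D}\,\mathbb E_aW(a)^2. \tag{2}$$

Forster's theorem [15] says that a sign matrix realised in dimension $d$ has normalised spectral norm at least $1/d$. Proposition 2 shows that no polynomial analogue holds for the difference of two such matrices.

**The construction.** There are four steps.

1. We find small integer weights under which the parity of the largest of several numbers, discounted geometrically, almost cancels in every low-order marginal.
2. We impose these weights through one additive equation on auxiliary variables. Secret sharing prevents the new variables from revealing the parity.
3. We realise the geometric discount as the width of a slab between two thresholds.
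4. We let the user select each variable from a table stored in the context. This turns small marginals into a small spectral norm.

## 4 Rewards of bounded scale

Long sessions become unnecessary if the benchmark has bounded scale. The population need not follow any model. Given $b\ge1$ and $\varepsilon\in(0,1)$, put
$$\rho=b/\varepsilon,\qquad\Gamma=d^2\rho^4\log(2d\rho).$$

**Proposition 3.** *For every $n\ge2$ there is a learner that uses*
$$m=O\left(\rho^{10}\left[\Big(\frac1n+\frac{d\log 2d}{n^2}\Big)(\log|\Phi|+\Gamma)+d\right]\right)$$
*sessions and has the following guarantees for every population.*

1. *Training returns a list $\mathcal L$ of $d$-dimensional feature maps with $\log|\mathcal L|=O(\Gamma)$ and $\mathbb E\min_{\phi\in\mathcal L}L_{2b}(\phi)\le\mathrm{OPT}_b+\varepsilon$.*
2. *Adaptation with $\hat n=O(\Gamma b^2/\varepsilon^3)$ comparisons returns a reward function with expected loss at most $\mathrm{OPT}_b+2\varepsilon$.*

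Neither the bound on the size of the list nor $\hat n$ depends on $\Phi$. No diversity condition is placed on the users.

**Training.** Pairs of labels reveal how much of the average $\|f_h\|^2$ lies in a given subspace. We use this to grow a subspace $S$ of dimension $O(d\rho^2)$. Since (1) is linear in $f_h$, projecting $f_h$ onto $S$ then nearly preserves the loss of every relevant model.

Stochastic gradient descent on $O(d\rho^2)$ projected users would find good features. We cannot observe these users, but each has a short description. We therefore run the descent on every possible sequence of descriptions and list the outcomes.

**Adaptation.** We minimise the new user's empirical loss jointly over the list and a grid of coefficients.

**Allocating a budget.** The dependence of $m$ on $n$ is unavoidable.

**Proposition 4.** *Let $N$ be a multiple of $d$. There are $\mu$, a class of $2^N$ feature maps of dimension $d$, and Bradley–Terry populations with features in that class and reward differences $\pm1$, such that every learner has, on one of them, expected loss at least*
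$$\mathrm{OPT}_1+0.3\left(1-\frac{mn\min\{1,(n-1)/d\}+\hat n}{N}\right).$$

At $n=1$ this bound does not improve with $m$. For $n\ge2$, fix $b$ and a small $\varepsilon$, and let $\log|\Phi|$ exceed a sufficiently large multiple of $d^2\log 2d$. Propositions 3 and 4 then agree, up to a factor $\log 2d$ and an additive $O(d)$, that
$$m\asymp\Big(\frac1n+\frac d{n^2}\Big)\log|\Phi|.$$
The total number of labels thus falls as sessions lengthen, until $n$ is about $d$. Sessions of length two cost a factor of about $d$ more.

**Why not a single feature map?** The method of [4] freezes one feature map after training. Short sessions cannot always produce such a map, even if its dimension and scale may be much larger than necessary.

**Proposition 5.** *For all $C\ge1$ and $\delta\in(0,1)$ there is $\varepsilon_0>0$ such that the following holds for all large $d$. There are $\mu$, a class $\Phi$ of polynomially many $d$-dimensional feature maps, and Bradley–Terry populations with features in $\Phi$ and reward differences in $[-1,1]$. Any learner that maps $m\le d^C$ sessions of length $n\le d^{1-\delta}$ to a feature map $\hat\phi$ of dimension at most $d^C$ has, on one of these populations,*
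$$\mathbb E\,L_{d^C}(\hat\phi)\ge\mathrm{OPT}_1+\varepsilon_0.$$

**Limitations.** The lower bounds are worst-case statements, and Propositions 1 and 5 require very large $d$. The error in Proposition 1 is $d^{-\delta}$, and we do not know whether it can be made constant. The learner in Proposition 3 is not computationally efficient and relies on $\mu$ being common to all users. We do not know whether its adaptation cost can be reduced from about $d^2$ to about $d$.

## 5 Related work

We consider three groups of earlier work. The first studies meta-learning with general representations. The bounds of Baxter [5] and Maurer et al. [18] use enough examples per task to fit that task. Closest to us, Aliakbarpour et al. [2] show that $d+2$ examples per task suffice for noiseless halfspace heads, with a number of tasks exponential in $d$. Their agnostic guarantees use $\tilde O(d/\varepsilon^2)$ examples per task. Alon et al. [3] characterise when bounded tasks suffice for empirical risk minimisation. The results of [2, 3] on short tasks let each task have its own input distribution and concern the selection of a representation. Proposition 1 holds for one known input distribution and every form of adaptation.

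The second group obtains positive results from very short tasks when the mean response is linear. It includes shared-subspace regression [20, 24], mixed regression [17], and matrix completion from two entries per row [10]. Rates with two terms, like ours, appear in [20]. In these problems a second-moment matrix determines the feature space, which Proposition 5 rules out for Bradley–Terry raters. Even and Massoulié [14] treat convex losses with linear representations, and their general low-rank bound needs about $d$ examples per task. Aiyer and Shao [1] determine how many repetitions of a comparison are needed for a different goal, ranking by average utility.

The third group supplies our tools. Low sign-rank is known to be compatible with exponentially small discrepancy [9], and a related gap limits non-interactive learning [13]. Those separations choose a hard distribution that depends on the target. We need the user and the comparison to be independent, and the weighting itself to be a difference of threshold functions.

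Lemma 1 is a dual, integer-valued variant of Beigel's argument for ODD-MAX-BIT [7]. Lemma 2 combines Shamir's secret sharing [21], the instance-hiding idea of Beaver and Feigenbaum [6], and Chaum's private summation [11]. The selection from tables is Sherstov's pattern matrix method [22]. Proposition 3 draws on reconstruction from Chow parameters [12], regularity by boosting [23], and the use of indistinguishability for loss minimisation [16].

## 6 Conclusion

We have studied when many short rating sessions can replace long ones, assuming a common, known distribution of comparisons. Against a benchmark of bounded scale, two comparisons per rater suffice, provided that adaptation may revise the features. For deterministic raters, or when the features must be frozen, polynomially many raters may each have to provide nearly as many comparisons as there are features.

## References

[1] S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

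[2] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

[3] Y. Alon, S. Hanneke, S. Moran, and U. Shalit. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.

[4] A. Barreto, V. Dumoulin, Y. Mao, M. Rowland, N. Perez-Nieves, B. Shahriari, Y. Dauphin, D. Precup, and H. Larochelle. Capturing individual human preferences with reward features. *NeurIPS*, 2025.

[5] J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

[6] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.

[7] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.

[8] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.

[9] H. Buhrman, N. Vereshchagin, and R. de Wolf. On computation and communication with small bias. *CCC*, 2007.

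[10] S. Cao, P. Liang, and G. Valiant. One-sided matrix completion from two observations per row. *ICML*, 2023.

[11] D. Chaum. The dining cryptographers problem. *Journal of Cryptology*, 1988.

[12] C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

[13] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.

[14] M. Even and L. Massoulié. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975, 2025.

[15] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

[16] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.

[17] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

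[18] A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

[19] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

[20] X. Niu, L. Su, J. Xu, and P. Yang. Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919, 2024.

[21] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

[22] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 2011.

[23] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

[24] N. Tripuraneni, C. Jin, and M. I. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.

[25] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

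## A Proofs

In all lower bounds, each context comes with two fixed responses, the second of which has zero features. We may thus identify comparisons with contexts and specify feature differences directly. Vectors are padded with zeros when necessary.

### A.1 Proof of Proposition 2

Implicit constants in this subsection depend only on $D$. The *level* of a vector of non-negative integers is $\operatorname{lev}x=\max_ix_i$. The *$D$-marginals* of a finitely supported function $e$ are the sums $\sum_{x:x_I=y}e(x)$ with $|I|\le D$.

**Lemma 1.** *There is $t=t(D)$ such that, for every $q\ge1$, there is a function $r$ on $\{0,\dots,q-1\}^t$ with positive integer values of size $O(q^t)$ and the following property. For each $l\in\{1,\dots,D\}$, all $D$-marginals of $(-2^{-l})^{\operatorname{lev}x}\,r(x)$ have absolute value $O(q^t2^{-q})$.*

*Proof.* Write
$$\Pi(z)=\prod_{l=1}^D(1+2^lz)=\sum_{i=0}^D\pi_iz^i,\qquad\eta=\frac1{2\Pi(1)}.$$
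The $\pi_i$ are positive integers and $\pi_0=1$. Choose an integer $c\ge1+2^D/\eta$ and put $t=Dc$.

Consider the Lagrange weights that recover the value at $0$ of a polynomial of degree at most $D$ from its values at $1,c,2c,\dots,Dc$. The weight at $1$ is positive, and the weight at $ic$ has absolute value $\binom Di/(ic-1)$. The negative weights therefore have total magnitude at most $\eta$.

Spread the weight of each node uniformly over the subsets of $[t]$ of that size. This defines rational numbers $\lambda(T)$, supported on non-empty sets, whose negative part $\lambda^-$ has total mass at most $\eta$. If $H(T)$ depends only on $T\cap I$ with $|I|\le D$, its average over sets of a given size is a polynomial of degree at most $D$ in that size. Hence
$$H(\emptyset)=\sum_T\lambda(T)H(T). \tag{3}$$
In particular $\sum_T\lambda(T)=1$, so $\sum_T|\lambda(T)|\le2$. Let $c_1$ be a common denominator of the $\lambda(T)$.

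For a function $e$ supported on level $j$ and for $i\ge1$, define $P_ie$ as follows. For each $x$ and $T$, place mass $e(x)\lambda(T)$ at the vector obtained from $x$ by setting its coordinates in $T$ to $j+i$. Then $P_ie$ is supported on level $j+i$, and by (3) it has the same $D$-marginals as $e$. Define $P_i^-$ in the same way with $\lambda^-$ in place of $\lambda$, and let $P_0$ be the identity.

For $j=0,\dots,q-1$ in turn, and for each $x$ of level $j$, let $e_j(x)$ be the least multiple of $c_1$ strictly greater than
$$\sum_{i=1}^D\pi_i(P_i^-e_{j-i})(x).$$
Here $e_j=0$ for $j<0$ and for $j\ge q$. We have
$$\|e_j\|_1\le c_1q^t+\tfrac12\max_{i<j}\|e_i\|_1,$$
so $\|e_j\|_1\le2c_1q^t$ for all $j$.

Put $r_j=\sum_{i=0}^D\pi_iP_ie_{j-i}$. This function is integer-valued, is supported on level $j$, and has $\|r_j\|_1=O(q^t)$. For $j<q$ it is positive throughout level $j$, by the choice of $e_j$. Let $r=\sum_{j<q}r_j$.

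The function $\sum_jz^jr_j$ has the same $D$-marginals as $\Pi(z)\sum_jz^je_j$, which vanishes at $z=-2^{-l}$. Removing the levels $q,\dots,q+D-1$ changes each marginal by $O(q^t2^{-q})$. ∎

**Lemma 2.** *Let $r$ be as in Lemma 1, with $q\ge2$. There are a finite product set $\Omega=\prod_v\Omega_v$ with $O(\log q)$ factors and $\log|\Omega|=O((\log q)^{O(1)})$, maps $x_i:\Omega_i\to\{0,\dots,q-1\}$ for $i\le t$, and integer-valued functions $Z_v$ on $\Omega_v$, with the following properties. The set*
$$\mathcal A=\Big\{\omega:\sum_vZ_v(\omega_v)=0\Big\}$$
*is non-empty, and for $\omega$ uniform on $\mathcal A$:*

1. *the law of $x=(x_i(\omega_i))_{i\le t}$ is proportional to $r$;*
2. *for $|I|\le D$, the conditional law of $\omega_I$ given $x$ depends only on $x_{I\cap[t]}$.*

*Proof.* Encode the pairs $(x,\nu)$ with $0\le\nu<r(x)$ as strings of $s=O(\log q)$ bits, where $s\ge2$, using one block of bits for each $x_i$. Let $\mathcal S$ be the set of these strings. Choose a prime $p$ with $sD+1<p=O(s)$. In $\mathbb F_p^s$, the set $\mathcal S$ is the common zero set of $s+1$ polynomials of degree at most $s$. These are the polynomials $\sigma_i^2-\sigma_i$ and the multilinear interpolant of the indicator of $\{0,1\}^s\setminus\mathcal S$.

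*Sharing the string.* The coordinates of $\Omega$ correspond to $t$ *owners* and $sD+1$ *servers*. The datum of owner $i$ is $x_i$, and the datum of the $v$-th server is a point $\zeta_v\in\mathbb F_p^s$. Call the data *valid* if there is a polynomial curve $\zeta$ of degree at most $D$ such that $\zeta(v)=\zeta_v$ for $v=1,\dots,sD+1$, the point $\zeta(0)$ lies in $\mathcal S$, and its blocks encode the owners' data.

Lying on such a curve is a linear condition on the $\zeta_v$. When it holds, every polynomial $Q$ of degree at most $s$ satisfies
$$Q(\zeta(0))=\sum_v\gamma_vQ(\zeta_v)$$
for fixed interpolation weights $\gamma_v$, because $Q\circ\zeta$ has degree at most $sD$. Validity is therefore equivalent to an equation
$$\sum_vb_v(\mathrm{datum}_v)=0 \tag{4}$$
in a group $\mathbb G=\mathbb F_p^{O(s^2)}$, where the sum runs over owners and servers.

Under the uniform law on valid data, $\zeta(0)$ is uniform on $\mathcal S$, so $x$ has law proportional to $r$. Moreover, the data of any $D$ servers are uniform and independent of $\zeta(0)$.

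*Checking the equation.* An element of $\Omega_v$ consists of a datum and values $\kappa_{vu}\in\mathbb G$, one for each $u\ne v$, that satisfy $\sum_u\kappa_{vu}=b_v(\mathrm{datum}_v)$. Let $\mathcal A$ be the set on which $\kappa_{uv}=-\kappa_{vu}$ for all pairs.

On a complete graph, an antisymmetric flow with prescribed divergences exists exactly when the divergences sum to zero. The number of such flows is then independent of the divergences. Thus the data of a uniform element of $\mathcal A$ are uniform among valid data, which proves the first property.

Now fix valid data and a set $I$ with $|I|\le D$. Take any values $(\kappa_{vu})_{v\in I,u\ne v}$ that satisfy the divergence equations at $I$ and antisymmetry within $I$. By (4), the residual divergences outside $I$ sum to zero. Every such choice therefore has the same number of extensions to the complete graph outside $I$. Hence these values are uniform on a set determined by the data in $I$. Together with the independence of the servers' data, this proves the second property.

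Finally, choose a bijection $\iota:\mathbb G\to\{0,\dots,|\mathbb G|-1\}$ and distinct non-negative integers $e(u,v)$ for $u<v$. By uniqueness of expansions in base $|\mathbb G|$, the set $\mathcal A$ is the zero set of
$$\sum_{u<v}|\mathbb G|^{e(u,v)}\big(\iota(\kappa_{uv})-\iota(-\kappa_{vu})\big),$$
which is a sum of functions of single coordinates. The bound on $|\Omega|$ follows by counting the $O(s^2)$ group elements and the data. ∎

**Lemma 3.** *As $g\to\infty$, there are a finite product probability space with $g^{o(1)}$ coordinates and nowhere-zero functions $R_+,R_-$ on it, each a sum of functions of at most two coordinates, such that $F=\frac12(\operatorname{sign}R_+-\operatorname{sign}R_-)$ satisfies*
$$\mathbb P(F\ne0)\ge g^{-1-o(1)},\qquad\|\mathbb E[F\mid\omega_I]\|_2\le g^{-D+o(1)}\quad\text{for all }|I|\le D.$$

*Proof.* Apply Lemmas 1 and 2 with $q=\lceil D\log_2g\rceil$, so that $|\Omega|=g^{o(1)}$. Give $\Omega$ the uniform measure. Add $D+1$ independent standard Gaussian coordinates, with sum $\tau$. Put $u_j=2^{-j}/g$ and consider
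$$F=(-1)^{\operatorname{lev}x}\,\mathbb 1_{\mathcal A}\,\mathbb 1\{|\tau|<u_{\operatorname{lev}x}\}. \tag{5}$$
Since $r(0)\ge1$, we have $\mathbb P(F\ne0)\ge\mathbb P(|\tau|<1/g)/|\Omega|=g^{-1-o(1)}$.

Condition on at most $D$ coordinates, and let $J$ be the set of those that belong to $\Omega$. At least one Gaussian remains free, so Taylor's theorem gives
$$\mathbb P(|\tau|<u\mid\text{conditioned Gaussians})=\sum_{l=1}^Dc_lu^l+O(u^{D+1}).$$
The coefficients $c_l$ and the constant in the remainder are bounded uniformly in the conditioned values.

Let $y$ be the value of $x_{J\cap[t]}$ specified by $\omega_J$. By Lemma 2, for any function $H$,
$$\mathbb E[\mathbb 1_{\mathcal A}H(x)\mid\omega_J]=\frac{\mathbb P(\mathcal A)\,\mathbb P(\omega_J\mid\mathcal A,\ x_{J\cap[t]}=y)}{\mathbb P(\omega_J)\,\|r\|_1}\sum_{x:\,x_{J\cap[t]}=y}r(x)H(x).$$
The prefactor is at most $|\Omega|$. Take $H(x)=g^{-l}(-2^{-l})^{\operatorname{lev}x}$ for each $l$ and apply Lemma 1. The conditional expectation of $F$ has absolute value
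$$O(|\Omega|q^t2^{-q})+O(g^{-D-1})\le g^{-D+o(1)}.$$

Next round each Gaussian to a finite grid of multiples of an irrational mesh. As the mesh shrinks and the grid widens, the function (5) converges in $L^2$ to its unrounded version. Both estimates therefore persist for a suitable grid. On this finite space, $\tau$ never equals any of the non-zero rational numbers $\pm u_j$.

It remains to exhibit the thresholds. Put
$$Q=\sum_{i\le t}\Lambda^{x_i},\qquad P=\sum_{i\le t}(-\Lambda)^{x_i}u_{x_i},\qquad R_\pm=\Lambda'\sum_vZ_v+\tau Q\pm P.$$
These are sums of functions of at most two coordinates. As $\Lambda\to\infty$, the ratio $P/Q$ tends to $(-1)^ju_j$, where $j=\operatorname{lev}x$. For large $\Lambda$, we thus have $\operatorname{sign}R_\pm=\operatorname{sign}(\tau\pm(-1)^ju_j)$ on $\mathcal A$. For $\Lambda'$ larger still, both functions have the sign of $\sum_vZ_v$ outside $\mathcal A$. Half the difference of their signs is then (5). ∎

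*Proof of Proposition 2.* Let $M=g^{o(1)}$ be the number of coordinates in Lemma 3. Let $a$ be uniform on $[g]^M$. Let $\theta$ be a table of independent entries $\theta_{v,i}$, for $v\le M$ and $i\le g$, where $\theta_{v,i}$ is distributed as coordinate $v$. Evaluate $R_\pm$ and $F$ at $\omega_v=\theta_{v,a_v}$.

A function $H$ of coordinates $u$ and $v$ becomes
$$\sum_{i,i'}\mathbb 1\{a_u=i,\ a_v=i'\}\,H(\theta_{u,i},\theta_{v,i'}).$$
Thus $R_\pm=w(a)\cdot\psi_\pm(\theta)$, where $w(a)$ lists these indicators and has dimension at most $M^2g^2\le g^3$. The law of $\omega$ is unchanged, so $\mathbb P(F\ne0)\ge g^{-2}$ for large $g$.

Let $F=\sum_IF_I$ be the orthogonal (Efron–Stein) decomposition on the product space. The points selected by $a$ and $a'$ coincide in the coordinates where $a_v=a'_v$ and are independent elsewhere. Therefore
$$\mathbb E_\theta F(a,\theta)F(a',\theta)=\sum_I\|F_I\|_2^2\,\mathbb 1\{a_I=a'_I\},$$
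and so
$$\mathbb E_\theta(\mathbb E_aFW)^2=\sum_I\|F_I\|_2^2\,g^{-|I|}\,\|\mathbb E[W\mid a_I]\|_2^2.$$
There are $g^{o(1)}$ sets with $|I|\le D$, and each has $\|F_I\|_2\le\|\mathbb E[F\mid\omega_I]\|_2\le g^{-D+o(1)}$. The other sets have $\sum_I\|F_I\|_2^2\le1$. The right-hand side is thus at most $(g^{-2D+o(1)}+g^{-D-1})\,\mathbb EW^2$, which gives (2) for large $g$. ∎

### A.2 Proof of Proposition 1

*Blocks.* Fix an integer $j>2(C+2)/\delta$. Suppose each comparison belongs to one of $G\ge d^{1-\delta/2}/2$ equally likely blocks. Say that the training data *overflow* if some session has more than $j$ comparisons in one block. For large $d$,
$$\mathbb P(\text{overflow})\le mn(n/G)^j\le2^jd^{\,C+1-\delta j/2}\le1/d. \tag{6}$$

*The populations.* Put $g=\lfloor d^{\delta/6}\rfloor$ and $G=\lfloor d/g^3\rfloor$. Apply Proposition 2 with a fixed $D>12(C+2)/\delta$.

A context is a triple $(\beta,\theta,i)$ with independent components, where the block $\beta\in[G]$ and the tag $i\in[N]$ are uniform. A user consists of independent copies $a_1,\dots,a_G$ of $a$, and has coefficient vector $(w(a_1),\dots,w(a_G))$. For $\xi\in\{-1,1\}^N$, the map $\phi_\xi$ places $\psi_{\xi_i}(\theta)$ in block $\beta$ and zeros elsewhere.

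These maps form $\Phi$, and each defines a deterministic population. Its labels are
$$z=B(a_\beta,\theta)+\xi_iF(a_\beta,\theta), \tag{7}$$
where $B$ is the average of the two signs in Proposition 2. We compare it with a reference population whose mean label is $B(a_\beta,\theta)$.

*Training reveals almost nothing.* Fix $\xi$, and condition on the blocks and tags of all training comparisons, assuming no overflow. Different sessions, and different blocks within a session, are then independent. In a block with $j'\le j$ comparisons, the probability of the labels given the tables is
$$\mathbb E_a\prod_{l=1}^{j'}\frac{1+z_lB(a,\theta_l)+z_lc_lF(a,\theta_l)}2.$$
Here $c_l=\pm1$ in population $\xi$ and $c_l=0$ in the reference population.

Change the $c_l$ to zero one at a time. Each step changes this probability by $\frac12|\mathbb E_aF(a,\theta_l)W(a)|$, where $W$ takes values in $[0,1]$ and does not depend on $\theta_l$. By (2), the mean of this change over the tables is at most $g^{-D/2}$. Summing over label vectors and over all comparisons, and adding (6), the two laws of the training data have total variation distance at most
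$$mn2^jg^{-D/2}+1/d\le2/d$$
for large $d$.

*Prediction.* Give the learner reference training data instead, and draw $\xi$ uniformly. With probability at least $1/2$, the test tag $i$ does not occur during adaptation. Independently of the tags, $F(a_\beta,\theta)\ne0$ on the test comparison with probability at least $g^{-2}$.

On both events we have $B=0$, so the label (7) is $\xi_iF$. Since $\xi_i$ is independent of the new user and of everything the learner has seen, the prediction is wrong with probability $1/2$. With the actual training data, the error averaged over $\xi$ is therefore at least $g^{-2}/4-2/d$, which exceeds $d^{-\delta}$ for large $d$. ∎

### A.3 Proof of Proposition 3

Put $\alpha=\varepsilon/19$ and $\beta=\alpha^2/b^2$. For a subspace $W\subseteq L^2(\mu)$, let $P_W$ be the orthogonal projection onto it and let $e(W)=\mathbb E_h\|P_Wf_h\|^2$.

**Lemma 4.** *Given $K$ subspaces of dimension at most $d$, and*
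$$m_0=O\left(\beta^{-2}\left[\Big(\frac1n+\frac{d\log2d}{\beta^2n^2}\Big)\log K+d\right]\right)$$
*sessions of length $n\ge2$, one can select a subspace $\hat W$ among them with $\mathbb E\,e(\hat W)\ge\max_We(W)-6\beta$.*

*Proof.* For a candidate $W$, let $\chi(k)$ be the vector of values of an orthonormal basis. Map each labelled comparison to
$$X=z\,\chi(k)\,\mathbb 1\{|\chi(k)|^2\le d/\beta^2\},$$
and let $\nu_h=\mathbb E[X\mid h]$. Then $\mathbb E[XX^\top\mid h]\preceq I$ and $|\nu_h|\le1$. Truncation occurs with probability at most $\beta^2$, so by Cauchy–Schwarz it moves the mean by at most $\beta$. Hence
$$\big||\nu_h|^2-\|P_Wf_h\|^2\big|\le2\beta. \tag{8}$$

Take disjoint groups $(X_i)$ and $(X'_i)$ of size $s=\lfloor n/2\rfloor$ from a session, with averages $\bar X$ and $\bar X'$. Put
$$\Lambda=\Big\|\sum_iX_iX_i^\top\Big\|_{\rm op},\qquad Q=\frac{\sum_i(\bar X\cdot X'_i)^2+2\Lambda+s}{s^2}.$$
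The *score* of the session is $Y=\bar X\cdot\bar X'-\lambda Q/2$, with $\lambda>0$ chosen below.

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$ (cf. [8]). For independent variables $\xi_i$ it gives
$$\mathbb E\exp\Big(\lambda\sum_i\xi_i-\tfrac{\lambda^2}2\sum_i(\xi_i^2+\mathbb E\xi_i^2)\Big)\le\exp\Big(\lambda\sum_i\mathbb E\xi_i\Big).$$
Condition on $h$. Apply this first to $\xi_i=\bar X\cdot X_i'/s$ given the first group, using $\sum_i\mathbb E\xi_i^2\le|\bar X|^2/s\le\Lambda/s^2$. Then apply it to $\xi_i=X_i\cdot\nu_h/s$, using $\sum_i\xi_i^2\le\Lambda/s^2$ and $\sum_i\mathbb E\xi_i^2\le1/s$. We obtain
$$\mathbb E[e^{\lambda Y}\mid h]\le e^{\lambda|\nu_h|^2}. \tag{9}$$

For independent positive semidefinite matrices $A_i$ of order at most $d$ and norm at most $R$, the matrix Chernoff bound [25, Theorem 5.1.1] states that
$$\mathbb E\Big\|\sum_iA_i\Big\|_{\rm op}\le(e-1)\Big\|\sum_i\mathbb EA_i\Big\|_{\rm op}+R\log d.$$
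Thus $\mathbb E\Lambda\le2s+d\beta^{-2}\log2d$. Since $\mathbb E\sum_i(\bar X\cdot X_i')^2\le\mathbb E\Lambda$, we get
$$\mathbb EQ\le v:=\frac7s+\frac{3d\log2d}{\beta^2s^2}.$$

Set $\lambda=\beta/v$ and select the candidate with the largest average score. We use three estimates.

- By (8), the expected score of a fixed $W$ is at least $e(W)-2\beta-\beta/2$.
- By (9), the expected maximum over candidates of the average of $Y-|\nu_h|^2$ is at most $\log K/(\lambda m_0)$.
- Let $\Sigma=\mathbb E_hf_h\otimes f_h$, and let $\hat\Sigma$ be its average over the sampled raters. For every candidate, the sample average of $\|P_Wf_h\|^2$ is within $\sqrt d\,\|\hat\Sigma-\Sigma\|_{\rm HS}$ of $e(W)$. The expectation of this bound is at most $\sqrt{d/m_0}$.

Using (8) once more,
$$\mathbb E\,e(\hat W)\ge\max_We(W)-\frac{9\beta}2-\frac{v\log K}{\beta m_0}-\sqrt{\frac d{m_0}}.$$
It suffices to take $m_0\ge(2v\log K+d)/\beta^2$. ∎

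**Lemma 5.** *For every subspace $S\subseteq L^2(\mu)$ one can construct, without data, a list $\mathcal L(S)$ of $d$-dimensional feature maps with*
$$\log|\mathcal L(S)|=O\big(d\rho^2(d+\dim S)\log(2d\rho)\big)$$
*such that, for every population,*
$$\min_{\phi\in\mathcal L(S)}L_{2b}(\phi)\le\mathrm{OPT}_b+8\alpha+4b\sqrt{e^*(S)},\qquad e^*(S)=\max_{\phi\in\Phi\cup\mathcal L(S)}e(P_{S^\perp}V_\phi).$$

*Proof.* Let $\Delta$ be the linear space of all reward differences $r(x,y)-r(x,y')$. Let $\mathcal B$ be the ball of radius $b$ in $\Delta^d$, with norm $\|\psi\|^2=\sum_i\|\psi_i\|^2$. Every $\psi\in\mathcal B$ is the vector of differences of some feature map, with which we identify it.

Fix $(\alpha/b)$-nets, each containing zero, of the ball of radius $\sqrt{d/\alpha}$ in $\mathbb R^d$ and of the unit ball of $S$. For a pair $(w,a)$ of net points, define the convex function
$$J_{w,a}(\psi)=\mathbb E_\mu\log\big(2\cosh(w\cdot\psi)\big)-\langle a,w\cdot\psi\rangle.$$
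Its gradient has norm at most $2|w|$.

Put $M=\lceil16db^2/\alpha^2\rceil$. For each sequence of $M$ pairs, start at zero and take successive gradient steps of size $b/(4\sqrt{dM})$ on the corresponding functions, projecting onto $\mathcal B$ after each step. Add to $\mathcal L(S)$ the average of the $M$ points at which gradients were evaluated. Volume bounds on the nets give the stated size.

Now take rewards $u_h$ attaining $\mathrm{OPT}_b$ with features $\phi^*$. After a linear change of coordinates, $u_h=w_h^0\cdot\psi^*$, where $\mathbb Ew_h^0(w_h^0)^\top\preceq I$, $\psi^*\in\mathcal B$, and the coordinates of $\psi^*$ lie in $V_{\phi^*}$.

Set $w_h=0$ if $|w_h^0|^2>d/\alpha$, an event of probability at most $\alpha$. Otherwise let $w_h$ be a nearest net point to $w_h^0$. Then $\mathbb Ew_hw_h^\top\preceq4I$. Because the loss is non-negative, 2-Lipschitz and equal to $\log2$ at zero,
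$$\mathbb E_hL_h(w_h\cdot\psi^*)\le\mathrm{OPT}_b+3\alpha. \tag{10}$$
Also, $\mathbb E_h\|w_h\cdot\psi\|^2\le4b^2$ for every $\psi\in\mathcal B$.

Let $a_h$ be a nearest net point to $P_Sf_h$, and put $J=\mathbb E_hJ_{w_h,a_h}$. For $u\in V_\phi$ and $W=P_{S^\perp}V_\phi$, we have
$$|\langle f_h-P_Sf_h,u\rangle|=|\langle P_Wf_h,P_{S^\perp}u\rangle|\le\|P_Wf_h\|\,\|u\|.$$
By (1) and Cauchy–Schwarz, for $\psi=\psi^*$ and for every $\psi\in\mathcal L(S)$,
$$\big|J(\psi)-\mathbb E_hL_h(w_h\cdot\psi)\big|\le2\alpha+2b\sqrt{e^*(S)}. \tag{11}$$

Finally, run the descent on pairs $(w_h,a_h)$ from independent random users. The gradients are unbiased for $J$ and have second moment at most $G^2=16d$. Averaged projected stochastic gradient descent with step $b/(G\sqrt M)$ has expected suboptimality at most $bG/\sqrt M$ over $\mathcal B$ [19], and this is at most $\alpha$. Every outcome lies in $\mathcal L(S)$, so some member $\psi$ has $J(\psi)\le J(\psi^*)+\alpha$. Combining this with (10) and two applications of (11) proves the lemma. ∎

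*Proof of Proposition 3.* Start with $S_0=\{0\}$ and run $T=\lceil1/\beta\rceil$ rounds. In round $i$, apply Lemma 4 with fresh sessions to the subspaces $P_{S_i^\perp}V_\phi$, for $\phi\in\Phi\cup\mathcal L(S_i)$. Set $S_{i+1}=S_i\oplus\hat W_i$. Return $\mathcal L=\bigcup_{i<T}\mathcal L(S_i)$.

Since $\dim S_i\le dT$, we have $\log|\mathcal L|=O(\Gamma)$, and the total number $Tm_0$ of sessions is as stated. The selected subspaces are orthogonal, so $\sum_ie(\hat W_i)\le1$. Lemma 4 then gives
$$\mathbb E\min_{i<T}e^*(S_i)\le1/T+6\beta\le7\beta.$$
By Lemma 5 and Jensen's inequality, the expected excess loss of the best member of $\mathcal L$ is at most $(8+4\sqrt7)\alpha\le\varepsilon$. This proves the first part.

For adaptation, put $R=4b/\sqrt\varepsilon$. For each $\phi\in\mathcal L$, take an $(\varepsilon/8)$-net, containing zero, of the ball of radius $R$ in $V_\phi$. The union $\mathcal U$ of these nets has $\log|\mathcal U|=O(\Gamma)$. In a model of scale $2b$, at most an $\varepsilon/4$ fraction of users have $\|u_h\|>R$. Replacing their rewards by zero and rounding the others gives
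$$\mathbb E_h\min_{u\in\mathcal U}L_h(u)\le\min_{\phi\in\mathcal L}L_{2b}(\phi)+\varepsilon/2.$$

Minimise the new user's empirical loss $\hat L_h$ over $\mathcal U$. The losses are non-negative, with second moments at most $\sigma^2=(\log2+2R)^2$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives, for every $\lambda>0$,
$$\mathbb E\exp\big(\lambda\hat n(L_h(u)-\hat L_h(u))\big)\le\exp(\hat n\lambda^2\sigma^2/2).$$
Hence $\mathbb E\max_{u}(L_h(u)-\hat L_h(u))\le\sigma\sqrt{2\log|\mathcal U|/\hat n}$. This also bounds the expected excess loss of the empirical minimiser, and it is at most $\varepsilon/2$ for the stated $\hat n$. ∎

### A.4 Proof of Proposition 4

Take $N$ equally likely contexts, divided into $d$ equal blocks. For $\xi\in\{-1,1\}^N$, the feature difference at a context $k$ in block $\beta$ is $\xi_k$ times the $\beta$-th basis vector. Users have uniform coefficients $w\in\{-1,1\}^d$ and mean labels $\tanh(w_\beta\xi_k)$. At every context, the smallest possible expected loss is
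$$\mathrm{OPT}_1=\log(2\cosh1)-\tanh1<\log2-0.3.$$

Draw $\xi$ uniformly and condition on all contexts. Call a training comparison *isolated* if no other comparison in its session lies in the same block. Its label is the only observation that depends on that rater's $w_\beta$. It is therefore a fair coin, independent of $\xi$ and of all other labels.

The expected number of non-isolated training comparisons is at most $mn\min\{1,(n-1)/d\}$. Suppose the test context $k$ occurs neither among these nor during adaptation. Then $\xi_k$ is uniform and independent of the data and of the new user, so the expected loss is at least $\log2$. A union bound on the opposite event completes the proof. ∎

### A.5 Proof of Proposition 5

*The populations.* Take $j$ as in (6) and a fixed odd integer $t>2j(3C+1)/\delta$. Choose a prime $p$ between $d^{\delta/(2j)}/2$ and $d^{\delta/(2j)}$, so that $p>t$ for large $d$. Put $G=\lfloor d/p^j\rfloor$.

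A context consists of a uniform block $\beta\in[G]$ and a uniform table $\theta\in\{-1,1\}^{[t]\times\mathbb F_p}$. A user has an independent uniform polynomial $Q_\beta$ of degree less than $j$ over $\mathbb F_p$ for each block. In the population indexed by $a\in\mathbb F_p^t$,
$$f_h(\beta,\theta)=\frac1{2t}\sum_{i=1}^t\theta_{i,c_i},\qquad c_i=a_i+Q_\beta(i).$$
The reward difference $u_h^*=\operatorname{artanh}f_h$ lies in $[-1,1]$. It is linear in $Gp^j\le d$ features, one for each pair $(\beta,Q_\beta)$. The resulting maps, one for each $a$, form $\Phi$.

*Training.* Draw $a$ uniformly. Given the contexts, the probability of at most $j$ labels in a block expands into terms that each involve at most $j$ of the indices $c_i$. Any $j$ of these indices are jointly uniform, whatever $a$ is. Conditional on no overflow, the training data and $\hat\phi$ are therefore independent of $a$. We work under this conditioning, which has probability at least $1/2$ by (6).

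*Approximation.* Put $\chi_h(\beta,\theta)=\prod_i\theta_{i,c_i}$. The number $\kappa=\langle u_h^*,\chi_h\rangle\le1$ depends only on $t$. It is positive, because every term in the Taylor series of $\operatorname{artanh}$ contributes non-negatively and the term of degree $t$ contributes positively.

Within a block, the $p^t$ possible products are orthonormal. The one belonging to a new user is uniform among them and independent of $\hat\phi$. The restriction of $V_{\hat\phi}$ to each block has dimension at most $d^C$. Projecting onto the direct sum of these restrictions gives
$$\mathbb E\|P_{V_{\hat\phi}}\chi_h\|^2\le d^C/p^t.$$
If the rewards $u_h$ attain $L_{d^C}(\hat\phi)$, Cauchy–Schwarz yields $\mathbb E\langle u_h,\chi_h\rangle\le d^{3C/2}p^{-t/2}=o(1)$. Since $|\chi_h|=1$, it follows that $\mathbb E|u_h(k)-u_h^*(k)|\ge\kappa/2$ for large $d$.

The second derivative of $\log(2\cosh u)$ exceeds $1/15$ on $[-2,2]$. The pointwise excess loss is thus at least $H(|u_h-u_h^*|)/15$, where $H(x)=x^2/2$ for $x\le1$ and $H(x)=x-1/2$ otherwise. By Jensen's inequality, the conditional expected excess is at least $\kappa^2/120$. The excess is always non-negative, so removing the conditioning proves the proposition with $\varepsilon_0=\kappa^2/240$. ∎
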